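# Self-Play under Partial Observability with $O(H+\log\log K)$ Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study batched self-play in two-player zero-sum games whose state is hidden. For weakly revealing partially observable Markov games with horizon $H$, we obtain regret $\mathrm{poly}\cdot\sqrt K$ over $K$ episodes using $O(H+\log\log K)$ predetermined batches. The best previous guarantee needed on the order of $\sqrt K$ batches, even with one player. The result follows from a general theorem that uses no Markov structure: under the decoupling condition used to analyze fully adaptive algorithms, the number of batches need not depend on the dimension or size of the model class.

We also characterize the trade-off between regret and batches. With $A,B$ actions and $Y$ observations, regret $Q\sqrt K$ is attainable with $O(H\log_Q(YAB)+\log\log_QK)$ batches. It requires $\Omega(H\log_Q(AB)+\log\log_QK)$ batches, already with two hidden states. Our algorithm shrinks a set of uncertified trajectories geometrically, choosing which ones to certify by convex duality.

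## 1 Introduction

In many multi-agent problems, from card games to driving, the players do not see the state. Training is also organized in batches: a policy is deployed, many episodes are collected in parallel, and only then is the policy revised. The number of batches measures how much of the learning must be done sequentially.

Qiao and Wang (2024) showed that $O(H+\log\log K)$ batches suffice for $\sqrt K$ regret in fully observed tabular games, and left general function approximation open. Their algorithm proceeds layer by layer, counts visits to states, and cuts out rare transitions. Hidden states cannot be counted and may not even be identifiable. One can plan exploration in an estimated model instead, but the direct analysis then loses a factor of the dimension at every layer.

**Question 1.1.** Does self-play need many more batches when the state is hidden, or when the dynamics come from a general history-dependent model class?

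| Result | Model | Regret | Batches |
|---|---|---|---|
| Qiao and Wang (2024) | Fully observed tabular games | $\mathrm{poly}\cdot\sqrt K$ | $O(H+\log\log K)$ |
| Liu et al. (2022b) | Revealing games | $\mathrm{poly}\cdot\sqrt K$ | $K$ |
| Xiong et al. (2023) | Eluder-type classes, including undercomplete POMDPs | $\mathrm{poly}\cdot\sqrt K$ | order $\sqrt K$ |
| **Theorem 4.2** | Revealing games | $\mathrm{poly}\cdot\sqrt K$ | $O(H+\log\log K)$ |
| **Theorem 4.1** | General model classes | $\widetilde O(H^2\sqrt{d\beta K})$ | $O(H\log(YAB)+\log\log K)$ |
| **Theorem 5.1** | General model classes | $\widetilde O(H^3\sqrt{d\beta K})$ | $O(H\log(AB\log K)+\log K)$ |
| **Lower bound** (Corollary 4.4) | Revealing games | if at most $Q\sqrt K$ | $\Omega(H\log_Q(AB)+\log\log_QK)$ |

*Table 1. Here $d$ is a decoupling coefficient and $\beta$ is the log-size of the model class. Total rewards lie in $[0,1]$.*

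**Our contributions.** The answer to Question 1.1 is no.

- Revealing partially observable games can be learned with the number of batches known for fully observed ones (Theorem 4.2). To our knowledge this is new even for POMDPs.
- The same algorithm handles every model class with a bounded decoupling coefficient (Theorem 4.1). A variant has no dependence on the number of observations (Theorem 5.1).
- The trade-off between regret and batches is optimal up to constants when $Y\le\mathrm{poly}(AB)$ (Corollary 4.4).
- $H$ batches suffice for reward-free learning of multi-step revealing games with any number of players (Theorem 5.2).

**Related work.** Rapidly growing batch schedules come from bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019). Qiao et al. (2022) and Zhang et al. (2022) brought them to tabular MDPs. We borrow the outer elimination loop from Qiao and Wang (2024), and the logarithmic design from Zhang et al. (2022).

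Revealing POMDPs were shown to be learnable by Jin et al. (2020) and Liu et al. (2022a), and revealing games by Liu et al. (2022b). Zhong et al. (2022), Chen et al. (2023a) and Liu et al. (2023) developed general eluder-type conditions for such models. Their algorithms update continually. Our verification of decoupling for revealing games adapts their operator arguments and those of Chen et al. (2023b). Decoupling itself goes back to Russo and Van Roy (2016) and Zhang (2022). Arora (2026) studies a different objective, policy regret, in partially observable games.

The closest work is Xiong et al. (2023). With $I$ predetermined batches they obtain regret $\widetilde O(\sqrt K+K/I)$, suppressing problem parameters. With data-dependent switching times, their number of switches is polylogarithmic in $K$ but grows with the dimension; it is $O(dH\log K)$ in their main theorem.

Repeatedly sampling from an unresolved set is a familiar idea in active learning (Cohn et al., 1994; Kane et al., 2017). Applied to history-dependent policies, it takes exponentially many rounds, since there are doubly exponentially many policies. Our main step makes it work on trajectories, although the learner cannot choose a trajectory and the structural assumption concerns only whole policies.

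## 2 Problem Setup

**Notations.** Let $\mathcal Y$ be a finite set of $Y$ joint observations, and let $\mathcal U=\mathcal A\times\mathcal B$ be the set of $U=AB$ joint actions. A *history* of length $|x|=h$ is $x=(y_1,u_1,\dots,y_h,u_h)$. A *trajectory* $\tau$ is a history of length $H$, and $\tau_h$ is its prefix of length $h$. There are $N=(YU)^H$ trajectories.

**Models and policies.** A model $M$ specifies the law $P_M(y\mid x)$ of the next observation. A joint policy specifies $\pi(u\mid x,y)$. We write $P_M(x)$ and $\pi(x)$ for the products of these conditional probabilities along $x$. Thus $x$ occurs with probability $\pi(x)P_M(x)$.

We identify models and policies with these vectors. Any rule with internal randomness is equivalent to a policy, and mixtures are convex combinations. We write $\pi\le c\pi'$ for coordinatewise inequality on trajectories, which implies the same inequality on all histories. Define

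$$\Delta_\pi(M,M')=\sum_\tau\pi(\tau)\,|P_M(\tau)-P_{M'}(\tau)|,\qquad D_\pi(M,M')=\sum_\tau\pi(\tau)\Big(\sqrt{P_M(\tau)}-\sqrt{P_{M'}(\tau)}\Big)^2 .$$

These are the $\ell_1$ and squared Hellinger distances between trajectory laws. Both are linear in $\pi$.

**Games and regret.** The players have compact policy classes $\Pi_A,\Pi_B$, for example all policies that use only their own past observations and actions. The learner controls both players and sees the joint trajectory after each episode. The total reward is a known function $r(\tau)\in[0,1]$, and $V^{\mu,\nu}(M)$ is its mean. For the true model $M^\star$, write $P_\star=P_{M^\star}$ and

$$V^{\mu,\dagger}=\min_{\nu\in\Pi_B}V^{\mu,\nu}(M^\star),\qquad V^\star=\max_{\mu\in\Pi_A}V^{\mu,\dagger}.$$

Following Qiao and Wang (2024), we measure the regret of the max-player:

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^\star-V^{\mu^k,\dagger}\big).$$

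**Definition 2.1 (Batch complexity).** An algorithm with $I$ batches splits the $K$ episodes into $I$ intervals in advance. At the start of each interval it chooses a distribution over $\Pi_A\times\Pi_B$. Every episode in that interval uses an independent draw $(\mu^k,\nu^k)$ from it.

**Model classes.** The learner knows a compact class $\mathcal M\ni M^\star$. Fix a collection of $\mathcal N$ nonnegative functions on trajectories, called brackets, with two properties:

- Every $P_M$, $M\in\mathcal M$, lies below some bracket.
- Every bracket $\bar P$ satisfies $\sum_\tau\pi(\tau)\bar P(\tau)\le1+1/K$ for all $\pi$.

For a finite class one can take $\mathcal N=|\mathcal M|$. For failure probability $\delta$, put $\beta=4\log(\mathcal NK/\delta)+4$.

**Definition 2.2 (Decoupling coefficient).** The class has decoupling coefficient at most $d\ge1$ if the following holds for every $\rho\ge1/K$. Let $q$ be a finitely supported distribution on pairs $(\pi,M)$ of a joint policy and a model in $\mathcal M$, and let $\bar\pi=\mathbb E_q\pi$. If $D_{\bar\pi}(M,M^\star)\le\rho$ for all $M$ in its support, then

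$$\mathbb E_{(\pi,M)\sim q}\,\Delta_\pi(M,M^\star)\le\sqrt{d\rho}.$$

This follows from the usual sequential eluder-type inequality (compare Liu et al., 2023), taken over all policies.

**Lemma 2.3.** Suppose that $d_0\ge1$ and that, for all $t\le K$, $\Gamma\ge1$ and sequences $(\pi_k,M_k)_{k\le t}$,

$$\max_{k\le t}\sum_{i<k}D_{\pi_i}(M_k,M^\star)\le\Gamma\quad\Longrightarrow\quad\sum_{k\le t}\Delta_{\pi_k}(M_k,M^\star)\le\sqrt{d_0\Gamma t}.$$

Then one can take $d=2d_0(3+2\log K)$.

**Revealing games.** A partially observable Markov game (POMG) has at most $S$ hidden states. It has an unknown initial distribution, unknown emissions $y_h\sim\mathbb O_h(\cdot\mid s_h)$ and unknown transitions $s_{h+1}\sim\mathbb T_{h,u_h}(\cdot\mid s_h)$. For $\alpha\in(0,1]$, it is *$\alpha$-revealing* if every $\mathbb O_h$ has full column rank and smallest singular value at least $\alpha$. Fully observed games have $\mathbb O_h$ equal to the identity.

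**Lemma 2.4.** For $\alpha$-revealing POMGs one can take

$$d=64H^2S^3YU/\alpha^4,\qquad \log\mathcal N\le H(S^2U+SY)\log\big(1+4HK(S+Y)\big).$$

Both lemmas are proved in Appendix D.

## 3 Main algorithms

The outer loop eliminates policies of the max-player. A parameter $L\in[2,K]$ trades regret for batches. Let $L_j=L^{(3/2)^j}$, and let $J\ge0$ be the least integer with $L_J\ge K^{1/6}$. Then $J\le2\log_2\log_LK$. Set

$$R_j=\lfloor\log_{L_j}N\rfloor+1,\qquad n_j=\Big\lfloor\frac K{R_jL_j^3}\Big\rfloor,\qquad \epsilon_j=9L_j^2\sqrt{\frac{R_0^3Hd\beta}K}.$$

> **Algorithm 1: Main algorithm**
>
> 1. Set $\Pi'_A=\Pi_A$.
> 2. For $j=J,J-1,\dots,0$, skipping stages with $n_j=0$:
>    - Let $\widehat M=\mathrm{Evaluate}(\Pi'_A\times\Pi_B,n_j,L_j)$ and $\widehat V(\mu)=\min_{\nu\in\Pi_B} V^{\mu,\nu}(\widehat M)$.
>    - Keep those $\mu\in\Pi'_A$ with $\widehat V(\mu)\ge\max_{\Pi'_A}\widehat V-\epsilon_j$.
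> 3. Play any pair in $\Pi'_A\times\Pi_B$ for the remaining episodes.

Evaluation maintains a set of trajectories that have not yet been certified.

> **Algorithm 2: Evaluate$(\Pi,n,L)$**
>
> 1. Let $\mathcal F=\{\tau:\pi(\tau)>0\text{ for some }\pi\in\Pi\}$.
> 2. For $i=1,\dots,R$, where $R=\lfloor\log_LN\rfloor+1$:
>    - Let $(\widehat M_i,\mathcal V_i,\mathcal G_i)=\mathrm{Certify}(\Pi,\mathrm{Unif}(\mathcal F),n,L)$.
>    - Replace $\mathcal F$ by $\mathcal F\setminus\mathcal G_i$.
> 3. Return a model in $\bigcap_i\mathcal V_i$, or any model if the intersection is empty.

If $\mathcal F$ empties early, the remaining batches play any policy in $\Pi$ and set $\mathcal V_i=\mathcal M$.

For a distribution $\lambda$ on histories, let $\lambda[x]$ be the mass of the histories that extend $x$, including $x$ itself. Certification takes a compact set $\Pi$ and a distribution $\lambda$ on histories, each of which has positive weight under some policy in $\Pi$.

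> **Algorithm 3: Certify$(\Pi,\lambda,n,L)$**
>
> 1. Choose $p\in\mathrm{conv}(\Pi)$ maximizing $\sum_{x:\lambda[x]>0}\lambda[x]\log p(x)$. Run $p$ for one batch of $n$ episodes.
> 2. Let $\widehat M$ be the maximum likelihood model for this batch. Set
> $$\mathcal V=\{M\in\mathcal M:D_p(M,\widehat M)\le\beta/n\},\qquad W(\pi)=\max_{M,M'\in\mathcal V}\Delta_\pi(M,M').$$
> 3. Choose a distribution $w$ on $\{\tau:p(\tau)>0\}$ minimizing
> $$F(w)=\sup\Big\{W(\pi):\ \operatorname{supp}\pi\subseteq\operatorname{supp}p,\ \ \sum_\tau w(\tau)\frac{\pi(\tau)}{p(\tau)}<2LH\Big\}.$$
> 4. Let $\mathcal G$ be the set of histories all of whose prefixes $x$, including the history itself, satisfy $\lambda[x]>0$ and $w[x]\le L\lambda[x]$.
> 5. Return $(\widehat M,\mathcal V,\mathcal G)$.

The supremum in Step 3 ranges over all joint policies, but only mixtures of $\Pi$ are ever played. The strict inequality makes $F$ lower semicontinuous, so its minimum exists.

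The distribution $w$ locates the uncertainty left after the batch. A history is certified if none of its prefixes carries more than $L$ times its share of that uncertainty.

## 4 Main results

**Theorem 4.1 (General model classes).** Suppose $\mathcal M$ has decoupling coefficient at most $d$. Algorithm 1 uses at most

$$3H\log_L(YAB)+2\log_2\log_LK+2$$

batches. With probability at least $1-\delta$,

$$\mathrm{Regret}(K)\le19\,(L^2+J)\sqrt{R_0^3\,H\,d\,\beta\,K}.$$

With $L=2$, the regret is $\widetilde O(H^2\sqrt{d\beta K})$. The number of batches is then three times the number of bits in one trajectory, plus $O(\log\log K)$. It involves neither $d$ nor $\beta$.

**Theorem 4.2 (Revealing games).** Fix $c\in(0,1]$. For $\alpha$-revealing POMGs, $O(H/c+\log\log K)$ batches suffice to guarantee, with probability at least $1-\delta$,

$$\mathrm{Regret}(K)\le\widetilde O\Big(\frac{(YU)^c}{\alpha^2}\sqrt{H^7S^4\,YU\,(SU+Y)\,K}\Big).$$

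**Optimal batch complexity.** Both terms in the batch bound are needed.

**Theorem 4.3 (Lower bound).** Let $H\ge4$, $A\ge2$, $Q\ge1$ and $K\ge2^{14}HQ^2$. Suppose an algorithm with $I$ batches has expected regret at most $Q\sqrt K$ on every $\frac1{3\sqrt H}$-revealing POMG with $S=Y=2$. Then

$$I\ge\max\left\{\frac{H-3}{\big\lceil\log_{\max(A,B)}(2^{20}HQ^2)\big\rceil},\ \ \log_2\frac{\log K}{2\log(32Q)}\right\}.$$

The known horizon term for fully observed problems is $H/\log_AK$ (Zhang et al., 2022). Here $K$ is replaced by the regret coefficient $Q$, which is typically only polylogarithmic in $K$.

**Corollary 4.4 (The trade-off).** Let $H\ge4$, $S,Y,A\ge2$ and $\alpha\le1/(3\sqrt H)$. Let $I^\star(Q)$ be the fewest batches that permit expected regret $Q\sqrt K$ on all $\alpha$-revealing POMGs. There is $Q_0=\mathrm{poly}(H,S,Y,A,B,1/\alpha,\log K)$ such that, for $Q_0\le Q\le K^{1/10}$,

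$$H\log_Q(AB)+\log\log_QK\ \lesssim\ I^\star(Q)\ \lesssim\ H\log_Q(YAB)+\log\log_QK,$$

with universal constants.

**Dependence on the other parameters.** We do not claim optimal polynomial factors in the regret. For fully observed tabular games, the specialized regret bound of Qiao and Wang (2024) is smaller.

**Computational efficiency.** The results are statistical. The algorithms optimize over policies and models and are not computationally efficient.

## 5 Some discussions

### 5.1 Application to rich observations

The factor $\log Y$ is undesirable when observations are images or text. It can be removed by weighting histories with estimated probabilities instead of counting them.

**Theorem 5.1.** Under the assumptions of Theorem 4.1, a variant of Algorithm 1 uses $O(H\log(AB)+H\log\log K+\log K)$ batches. With probability at least $1-\delta$, its regret is $\widetilde O(H^3\sqrt{d\beta K})$. The hidden logarithms involve only $A,B$ and $K$.

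### 5.2 Extension to the reward-free case

Here there may be any number of players, and $U$ counts their joint actions.

For $h\le H-m+1$, let $E_h$ be the matrix whose column $s$ is the law of the window $(y_h,u_h,\dots,y_{h+m-1})$ given $s_h=s$, under uniform actions. A POMG is *$m$-step $\alpha$-revealing* if each $U^{m-1}E_h$ has full column rank and smallest singular value at least $\alpha$. This permits more states than observations. For $m>1$, regret $\mathrm{poly}\cdot\sqrt K$ is impossible even with full adaptivity (Chen et al., 2023b), so we study sample complexity.

Let $\pi^{(h)}$ follow $\pi$ for $h$ steps and then act uniformly, and put $\pi^{\rm ex}=\frac1H\sum_{h=0}^{H-1}\pi^{(h)}$. Define $d^{\rm ex}$ as in Definition 2.2, with $D_{\bar\pi^{\rm ex}}$ in place of $D_{\bar\pi}$.

**Theorem 5.2.** Let $K=Hn$ with $n\ge72H^3YUd^{\rm ex}\beta/\epsilon^2$. Using at most $H$ batches and $K$ episodes, one can find a model $\widehat M$ such that, with probability at least $1-\delta$,

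$$\sup_\pi\Delta_\pi(\widehat M,M^\star)\le\epsilon .$$

On this event, for all total rewards in $[0,1]$, every Nash, correlated or coarse correlated equilibrium of $\widehat M$ is an $\epsilon$-equilibrium of the same kind in $M^\star$. For $m$-step $\alpha$-revealing POMGs, one can take $d^{\rm ex}=64H^3S^3YU^{4m-3}/\alpha^4$ and $\mathcal N$ as in Lemma 2.4.

## 6 Proof overview

**Progress in one batch.** All the upper bounds rest on the following lemma. For $L\ge2$ and $1\le n\le K$, write $\xi=6\sqrt{dLH\beta/n}$.

**Lemma 6.1.** The output of Algorithm 3 always satisfies $\lambda(\mathcal G^c)\le1/L$. With probability at least $1-\delta/K$, it also satisfies the following.

1. $M^\star\in\mathcal V$.
2. For every $\pi\in\Pi$ there is a policy $\pi'$ such that $\pi'(x)\ge\pi(x)$ for all $x\in\mathcal G$, and $\Delta_{\pi'}(M,M^\star)\le\xi$ for all $M\in\mathcal V$.

Decoupling implies that no mixture of poorly evaluated policies is dominated by $2LH\cdot p$. A separating hyperplane therefore gives one distribution $w$ that detects all of them. Since $w$ has total mass one, it can exceed $L\lambda$ on only a $1/L$ fraction of $\lambda$. Finally, a policy that follows $\pi$, but switches to $p$ just before leaving $\mathcal G$, is not detected by $w$. That policy is therefore well evaluated.

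**Uniform evaluation.** Each batch divides the number of remaining trajectories by at least $L$. Errors from different batches concern disjoint sets of trajectories, so they add without compounding.

**Lemma 6.2.** With probability at least $1-R\delta/K$, Algorithm 2 returns $\widehat M$ with $\sup_{\pi\in\Pi}\Delta_\pi(\widehat M,M^\star)\le R\xi$.

**Combining the stages.** Using the same $L$ in every stage would give the product $H\log\log K$. Early stages can afford a much larger $L_j$. Their batch counts form a geometric series, which turns the product into a sum.

## 7 Conclusion

For model classes with bounded decoupling coefficient, the adaptivity needed for $\sqrt K$ regret is governed by the length of an episode and not by the dimension of the model. This holds for hidden states, history-dependent dynamics and self-play. Three problems remain open: closing the $\log Y$ gap in Corollary 4.4, finding the optimal polynomial factors, and identifying subclasses where certification is computationally efficient.

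## Appendix A. Proof of lemmas regarding certification

### A.1 Proof of Lemma 6.1

**Step 1: most histories are certified.** A history in $\operatorname{supp}\lambda\setminus\mathcal G$ has a shortest prefix $x$ with $w[x]>L\lambda[x]$. No one of these shortest prefixes extends another, so their $w$-masses sum to at most one. Hence

$$\lambda(\mathcal G^c)\le\sum_x\lambda[x]\le\frac1L\sum_xw[x]\le\frac1L .$$

**Step 2: the design.** The design objective is finite somewhere on $\mathrm{conv}(\Pi)$, so its maximizer has $p(x)>0$ whenever $\lambda[x]>0$. The derivative at $p$ toward any $\pi\in\Pi$ is nonpositive. Therefore

$$\sum_{x\ne\emptyset:\ \lambda[x]>0}\lambda[x]\frac{\pi(x)}{p(x)}\le\sum_{x\ne\emptyset}\lambda[x]\le H.\tag{1}$$

**Step 3: one distribution detects all uncertain policies.** By Lemma D.1, with probability at least $1-\delta/K$ we have $M^\star\in\mathcal V$. On this event, the triangle inequality for $\sqrt{D_p}$ gives $D_p(M,M^\star)\le4\beta/n$ for all $M\in\mathcal V$. Put $\rho=8LH\beta/n\ge1/K$. We claim that

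$$\min_wF(w)\le2\sqrt{d\rho}\le\xi.\tag{2}$$

Let $\mathcal Z$ be the set of policies $\pi$ with $\operatorname{supp}\pi\subseteq\operatorname{supp}p$ and $W(\pi)>2\sqrt{d\rho}$. If $\mathcal Z$ is empty, (2) is immediate. Otherwise, by the triangle inequality, each $\pi\in\mathcal Z$ has a model $M_\pi\in\mathcal V$ with $\Delta_\pi(M_\pi,M^\star)>\sqrt{d\rho}$.

Suppose a finite mixture $\bar\pi$ of policies in $\mathcal Z$ satisfied $\bar\pi\le2LH\,p$. Then every $M\in\mathcal V$ would satisfy

$$D_{\bar\pi}(M,M^\star)\le2LH\,D_p(M,M^\star)\le\rho.\tag{3}$$

The corresponding distribution on pairs $(\pi,M_\pi)$ would violate Definition 2.2.

Consequently, in $\mathbb R^{\operatorname{supp}p}$, the convex sets

$$\mathrm{conv}\{\pi/p:\pi\in\mathcal Z\}\qquad\text{and}\qquad\{z:z_\tau\le2LH\text{ for all }\tau\}$$

are disjoint. They are weakly separated by a nonzero vector $w_0$, oriented to be larger on the first set. The second set is unbounded below in each coordinate, so $w_0\ge0$. Normalize $w_0$ to sum to one. Then

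$$\sum_\tau w_0(\tau)\frac{\pi(\tau)}{p(\tau)}\ge2LH\qquad\text{for every }\pi\in\mathcal Z .$$

No policy in $\mathcal Z$ is feasible in the definition of $F(w_0)$. This proves (2).

**Step 4: the switching policy.** Let $w$ be the minimizer chosen by the algorithm, and fix $\pi\in\Pi$. The set $\mathcal G$ contains the empty history and is closed under prefixes.

Define $\pi'$ as follows. Before switching, at history $x$ and observation $y$, draw $u\sim\pi(\cdot\mid x,y)$. If $(x,y,u)\in\mathcal G$, play $u$. Otherwise discard $u$ and follow $p$ for the rest of the episode, starting with the current action.

A run of $\pi$ that stays in $\mathcal G$ never triggers the switch, so $\pi'(x)\ge\pi(x)$ on $\mathcal G$. Summing over the number $h$ of steps completed before the switch, with $h=H$ meaning no switch, gives

$$\pi'(\tau)\le\sum_{h:\ \tau_h\in\mathcal G}\pi(\tau_h)\frac{p(\tau)}{p(\tau_h)}.$$

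In particular $\operatorname{supp}\pi'\subseteq\operatorname{supp}p$. The definition of $\mathcal G$ and (1) now give

$$\sum_\tau w(\tau)\frac{\pi'(\tau)}{p(\tau)}\le\sum_{x\in\mathcal G}w[x]\frac{\pi(x)}{p(x)}\le1+L\sum_{x\in\mathcal G\setminus\{\emptyset\}}\lambda[x]\frac{\pi(x)}{p(x)}\le1+LH<2LH .$$

Thus $W(\pi')\le F(w)\le\xi$. Since $M^\star\in\mathcal V$, the lemma follows. ∎

### A.2 Proof of Lemma 6.2

Each call divides $|\mathcal F|$ by at least $L$. Since $L^R>N$, the final set is empty.

Apply Lemma 6.1 conditionally on the preceding batches and take a union bound. On the resulting event, $M^\star$ and the returned model $\widehat M$ both lie in every $\mathcal V_i$.

Fix $\pi\in\Pi$, and let $\pi'_i$ be its switching policy for call $i$. Every trajectory with $\pi(\tau)>0$ belongs to some $\mathcal G_i$. Therefore

$$\Delta_\pi(\widehat M,M^\star)\le\sum_i\sum_{\tau\in\mathcal G_i}\pi(\tau)\,|P_{\widehat M}(\tau)-P_\star(\tau)|\le\sum_i\Delta_{\pi'_i}(\widehat M,M^\star)\le R\xi.\qquad∎$$

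## Appendix B. Proof of main theorems

### B.1 Proof of Theorems 4.1 and 4.2

The batch lengths are deterministic. The stages use at most $K\sum_j8^{-(3/2)^j}<K$ episodes. The number of batches is at most

$$1+\sum_{j=0}^J\big(1+(2/3)^j\log_LN\big)\le3\log_LN+J+2 .$$

There are at most $K$ calls to Algorithm 3, so all of them succeed with probability at least $1-\delta$. We work on this event.

If $n_j\ge1$, then $n_j\ge K/(2R_jL_j^3)$. By Lemma 6.2, the $\ell_1$ error in stage $j$ is at most

$$6\sqrt{2R_j^3L_j^4Hd\beta/K}\le\epsilon_j .$$

Rewards lie in $[0,1]$, so $|\widehat V(\mu)-V^{\mu,\dagger}|\le\epsilon_j/2$ for every current $\mu$. By induction, an optimal policy always survives, and every survivor of stage $j$ satisfies $V^\star-V^{\mu,\dagger}\le2\epsilon_j$. If $n_j=0$, then $\epsilon_j\ge1$ and this inequality is trivial. The surviving sets stay compact because $\widehat V$ is continuous.

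Let $Z=\sqrt{R_0^3Hd\beta K}$. The regret has three parts.

- Stage $J$ costs at most $K/L_J^3\le\sqrt K\le Z$.
- Each stage $j<J$ costs at most $2\epsilon_{j+1}K/L_j^3=18Z$, since $L_{j+1}^2=L_j^3$.
- The final batch costs at most $2K\epsilon_0=18L^2Z$.

Their sum is at most $19(L^2+J)Z$, which proves Theorem 4.1.

For Theorem 4.2, take $L=\max\{2,(YU)^{c/2}\}$. If $L>K$, the regret bound is trivial. Otherwise use $\log_LN\le2H/c$, $R_0\le1+H\log_2(YU)$ and Lemma 2.4. ∎

### B.2 Proof of Theorem 4.3

We use one testing bound twice. Let $t_k$ be the probability that $\mu^k$ plays $a_1=1$, and let $X=\sum_{k\le t}t_k$. Suppose regret is at least $gX$ in one environment and at least $g(t-X)$ in another. If the two laws of $X$ are within total variation $1/2$, the expected regrets sum to at least $gt/2$. One of them is then at least $gt/4$.

**The horizon term.** We hide a combination lock, as used by Huang et al. (2022) and Zhang et al. (2022), under observation noise. Call the player with more actions the *owner*, and set

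$$A_0=\max(A,B),\quad\kappa=H^{-1/2},\quad\eta=64Q\sqrt{H/K}\le\tfrac12,\quad g=\eta\kappa/8,\quad j=\lceil\log_{A_0}(2^{20}HQ^2)\rceil .$$

The states are *on* and *off*. The observation $y\in\{0,1\}$ has mean $(1+\kappa)/2$ in state *on* and $1/2$ in state *off*. The emission matrix has determinant of magnitude $\kappa/2$ and Frobenius norm at most $\sqrt{3/2}$. It is therefore $\kappa/3$-revealing.

For a key $\theta\in[A_0]^{H-2}$ and a depth $\ell$, define the game $M^{\theta,\ell}$ as follows.

- The initial state is *off*.
- If $a_1=1$, then $s_2$ is *on* with probability $\eta$. Otherwise $s_2$ is *off*.
- For $t\ge1$, state $s_{t+2}$ is *on* exactly when $s_{t+1}$ is *on*, the owner plays $\theta_t$ at step $t+1$, and $t\le\ell$.

If the max-player is the owner, the reward is $y_H/2+g\mathbf 1\{a_1\ne1\}$. Otherwise it is $(1-y_H)/2+g\mathbf 1\{a_1=1\}$.

At depth $H-2$, playing the key after $a_1=1$ moves the expected reward by $\eta\kappa/4=2g$ in the owner's favor. At depth $H-3$ it has no effect on the reward. So at one depth the regret is at least $gX$, and at the other it is at least $g(K-X)$.

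Suppose $Ij\le H-3$, and draw $\theta$ uniformly. Consider a hybrid experiment that runs batch $i$ in $M^{\theta,ij}$. In this experiment, the policies of batch $i$ are independent of the key symbols after position $(i-1)j$. We compare it with the experiment that uses depth $\ell\in\{H-3,H-2\}$ throughout.

Let $P_0$ be the model with independent fair observations. Let $c(\tau)$ be the number of initial key symbols matched by the owner, and set

$$Z_t=\prod_{h=2}^{t+2}\big(1+\kappa(2y_h-1)\big).$$

When $a_1=1$,

$$P_{M^{\theta,\ell}}(\tau)=P_0(\tau)\big(1-\eta+\eta Z_{\min(\ell,c(\tau))}\big),$$

and otherwise it equals $P_0(\tau)$. Bounding KL divergence by $\chi^2$ divergence, an episode of batch $i$ with policy $\pi$ contributes at most

$$2\eta^2\,\mathbb E_0^\pi\Big[\mathbf 1\{c(\tau)\ge ij\}\max_tZ_t^2\Big]$$

to the KL divergence of the hybrid experiment from the depth-$\ell$ experiment.

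Averaging over the $j$ fresh key symbols replaces the indicator by at most $A_0^{-j}$. Under $P_0$ the sequence $Z_t$ is a martingale, so Doob's inequality gives $\mathbb E_0\max_tZ_t^2\le4(1+\kappa^2)^H\le4e$. By the chain rule, the total divergence is at most $8eK\eta^2A_0^{-j}<1/8$.

By Pinsker's inequality, each of the two experiments is within total variation $1/4$ of the hybrid. The testing bound then gives a game with expected regret at least $gK/4=2Q\sqrt K$, a contradiction. Hence $I>(H-3)/j$.

**The doubly logarithmic term.** This is the argument for batched bandits (Perchet et al., 2016; Gao et al., 2019). Let the batches end at $T_1<\dots<T_I=K$, and put $T_0=1$. Fix $i\ge1$ and let $g=1/(8\sqrt{T_{i-1}})$.

Consider two fully observed games with reward $y_2\in\{0,1\}$. Its mean is $1/2+g$ or $1/2-g$ if $a_1=1$, and $1/2$ otherwise. All other observations are constant. The data before batch $i$ have KL divergence at most $18g^2T_{i-1}<1/2$ between the two games. Together with the algorithm's randomness, these data determine all policies through episode $T_i$.

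The testing bound gives $T_i\le32Q\sqrt{KT_{i-1}}$. With $z_i=(32Q)^2K/T_i$, this reads $z_i\ge\sqrt{z_{i-1}}$. Hence $(32Q)^2=z_I\ge K^{2^{-I}}$, which is the second bound. ∎

### B.3 Proof of Corollary 4.4

Take $\delta=1/K$. Theorem 4.1 and Lemma 2.4 give expected regret at most $Q_1L^2\sqrt K$, where $Q_1$ is a polynomial independent of $L$. Put $Q_0=\max\{Q_1^2,2^{20}HAB\}$.

The upper bound follows by choosing $L=Q^{1/4}$. For the lower bound, Theorem 4.3 applies because $K\ge Q^{10}$. Its first denominator is at most $8\log_{AB}Q$. Its second term is at least $\log_2(\frac14\log_QK)$, where $\log_QK\ge10$. ∎

## Appendix C. Proof for the results in Section 5

### C.1 Proof of Theorem 5.1

For $L\ge4$, replace Algorithm 2 by the following procedure, which builds a model $\widetilde P$ one conditional distribution at a time. Maintain a frontier $\mathcal F$ of histories, initially $\{\emptyset\}$ with $\widetilde P(\emptyset)=1$. Give $x\in\mathcal F$ the weight $\widetilde P(x)(UL)^{H-|x|}$, and let $\Phi$ be the total weight.

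In each round, call Algorithm 3 with $\lambda$ proportional to these weights. Then *expand* every $x\in\mathcal F\cap\mathcal G$:

- Set $\widetilde P(\cdot\mid x)=P_{\widehat M}(\cdot\mid x)$.
- Replace $x$ by its children $x'=(x,y,u)$ that have $|x'|<H$, $\widetilde P(x')>0$, and $\pi(x')>0$ for some $\pi\in\Pi$.

Run $R=\lceil2H+2\log_L(U^HK)\rceil$ rounds, playing any policy in $\Pi$ once the frontier is empty. Complete $\widetilde P$ arbitrarily and return it.

By Lemma 6.1, the unexpanded histories of a round have weight at most $\Phi/L$. The children of an expanded history have at most $1/L$ of its weight. So each round multiplies $\Phi$ by at most $2/L\le L^{-1/2}$. Initially $\Phi=(UL)^H$, and hence at the end $\Phi\le1/K$.

Fix $\pi\in\Pi$. Couple its runs in $\widetilde P$ and $P_\star$ maximally, step by step, until they differ or reach the final frontier. This gives

$$\Delta_\pi(\widetilde P,P_\star)\le\sum_{x\text{ expanded}}\pi(x)P_\star(x)\,\|\widetilde P(\cdot\mid x)-P_\star(\cdot\mid x)\|_1+\frac2K .$$

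Consider the histories of one length that were expanded in one round. On them $\pi\le\pi'$, where $\pi'$ is the switching policy of that round. By (4) below and Lemma 6.1, they contribute at most $2\Delta_{\pi'}(\widehat M,M^\star)\le2\xi$. The total error is therefore at most $2HR\xi+2/K\le3HR\xi$.

Now run Algorithm 1 with $L=4$ and $R_j=\lceil2H+2\log_{L_j}(U^HK)\rceil$, multiplying each $\epsilon_j$ by $3H$. The proof in Appendix B.1 applies and gives regret $O(H(J+1)\sqrt{R_0^3Hd\beta K})$. The number of batches is $1+\sum_jR_j=O(H(J+1)+H\log U+\log K)$. ∎

### C.2 Proof of Theorem 5.2

Run Algorithm 2 on the set of all joint policies with $L=2YU$, so that $R\le H$. In Algorithm 3, play $p^{\rm ex}$ and define $\mathcal V$ using $D_{p^{\rm ex}}$. Leave the other steps unchanged.

The map $\pi\mapsto\pi^{\rm ex}$ is linear, and $\bar\pi\le2LHp$ implies $\bar\pi^{\rm ex}\le2LHp^{\rm ex}$. Thus (3) holds for these exploration policies, and Appendix A applies with $d^{\rm ex}$ in place of $d$. The error is at most $6H\sqrt{2YUHd^{\rm ex}\beta/n}\le\epsilon$.

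Every policy's value changes by at most $\epsilon/2$ between the two models, so the gain from any deviation changes by at most $\epsilon$. The bound on $d^{\rm ex}$ is proved in Appendix D.2. ∎

## Appendix D. Technical lemmas

For probability distributions, write $D$ for squared Hellinger distance, so that $\|P-P'\|_1^2\le4D(P,P')$. For joint laws with first coordinate $x$,

$$\mathbb E_{x\sim P}\|P(\cdot|x)-P'(\cdot|x)\|_1\le2\|P-P'\|_1,\qquad \mathbb E_{x\sim P}D\big(P(\cdot|x),P'(\cdot|x)\big)\le4D(P,P').\tag{4}$$

To see this, insert the joint law $P(x)P'(\cdot|x)$ and use the triangle inequality and contraction under marginalization. Conditionals on null events may be chosen arbitrarily.

The next lemma is the standard likelihood bound.

**Lemma D.1.** Given $n\le K$ episodes from $p$, the maximum likelihood model satisfies $D_p(\widehat M,M^\star)\le\beta/n$ with probability at least $1-\delta/K$.

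*Proof.* By Markov's inequality and a union bound, with this probability every bracket $\bar P$ satisfies

$$\prod_{i=1}^n\sqrt{\frac{\bar P(\tau^i)}{P_\star(\tau^i)}}\le\frac{\mathcal NK}\delta\Big(\sum_\tau p\sqrt{\bar PP_\star}\Big)^n\le\frac{\mathcal NK}\delta\exp\Big(\frac n{2K}-\frac n2D_p(\bar P,P_\star)\Big).$$

For a bracket above $P_{\widehat M}$, the left side is at least one. Hence $nD_p(\bar P,P_\star)\le2\log(\mathcal NK/\delta)+1$. Also $D_p(\bar P,P_{\widehat M})\le\sum_\tau p(\bar P-P_{\widehat M})\le1/K$. The triangle inequality completes the proof. ∎

### D.1 Proof of Lemma 2.3

The case $\rho\ge1$ is trivial because $\Delta_\pi\le2$. Otherwise draw $t=\lfloor1/\rho\rfloor\le K$ independent pairs from $q$, and put $X_k=\sum_{i<k}D_{\pi_i}(M_k,M^\star)$.

Given $M_k$, this is a sum of independent variables in $[0,2]$ with total mean at most one. Thus $\mathbb Ee^{X_k/2}\le e$, and $\mathbb E\max_kX_k\le2+2\log t$. Apply the hypothesis with $\Gamma=1+\max_kX_k$ and take expectations:

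$$t\,\mathbb E_q\Delta_\pi(M,M^\star)\le\sqrt{d_0t(3+2\log K)}.$$

The claim follows from $t\ge1/(2\rho)$. ∎

### D.2 Proof of Lemma 2.4 and the bound on $d^{\rm ex}$

**Brackets.** Pad each model to $S$ states with unreachable ones. Round its at most $H(S^2U+SY)$ parameters up to multiples of $1/(4HK(S+Y))$. The resulting function dominates $P_M$. Under any policy its total mass is at most $(1+1/(4HK))^{2H}\le1+1/K$. Counting grid points gives the bound on $\mathcal N$.

**Operators.** We treat all $m$ together, noting that $E_h=\mathbb O_h$ when $m=1$. Put $H'=H-m+1$ and $\Lambda=U^{m-1}\sqrt S/\alpha$. The pseudoinverse satisfies $\|E_h^+v\|_1\le\Lambda\|v\|_1$.

For $|x|=h-1$, let $b_M(x)$ be the conditional law of $s_h$ given $x$, and let $v_M(x)=P_M(x)E_h^Mb_M(x)$. For $h<H'$ define, with all matrices taken from $M$,

$$\mathbf B_h^M(y,u)=E_{h+1}\,\mathbb T_{h,u}\,\mathrm{diag}\big(\mathbb O_h(y\mid\cdot)\big)\,E_h^+ .$$

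Then $v_M(x,y,u)=\mathbf B_h^M(y,u)v_M(x)$.

For a suffix $f$ starting at step $H'$, let $G_{H'}(f)v$ be $U^{m-1}$ times the coordinate of $v$ indexed by the window of $f$. For earlier steps define $G_h(y,u,f)=G_{h+1}(f)\mathbf B_h^M(y,u)$. Since $E_h^+E_h$ is the identity, for $h<H'$ we have

$$G_h(f)v=\sum_sP_M(f\mid s_h=s)\,(E_h^+v)_s.$$

Hence, for any continuation policy,

$$\sum_f\pi(f\mid x)\,|G_h(f)v|\le\Lambda\|v\|_1,\qquad\sum_{y,u}\pi(u\mid x,y)\,\|\mathbf B_h^M(y,u)v\|_1\le\Lambda\|v\|_1.\tag{5}$$

The first inequality also holds at $h=H'$, because $U^{m-1}\le\Lambda$.

**Error decomposition.** Put $e_0=v_M(\emptyset)-v_\star(\emptyset)$. For $1\le h<H'$, put $C^M_{h,y,u}=(\mathbf B_h^M-\mathbf B_h^\star)(y,u)E_h^\star$ and

$$e_h(x,y,u)=\mathbf B_h^M(y,u)v_\star(x)-v_\star(x,y,u)=P_\star(x)\,C^M_{h,y,u}b_\star(x).$$

Telescoping gives $P_M(\tau)-P_\star(\tau)=\sum_{h=0}^{H'-1}G_{h+1}(f_{h+1})e_h(\tau_h)$, where $f_{h+1}$ is the suffix after $\tau_h$. Define

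$$\phi_h(M,\pi,x)=\sum_{y,u}\pi(u\mid x,y)\,\|C^M_{h,y,u}b_\star(x)\|_1 .$$

By (5),

$$\Delta_\pi(M,M^\star)\le\Lambda\Big(\|e_0\|_1+\sum_{h=1}^{H'-1}\mathbb E_x\,\phi_h(M,\pi,x)\Big),\tag{6}$$

where $x$ has length $h-1$ and is drawn under $\pi$ in $M^\star$.

**The errors are visible in the data.** Fix $x$, and write $\bar v_M=E_h^Mb_M(x)$. Then

$$C^M_{h,y,u}b_\star(x)=\mathbf B_h^M(y,u)(\bar v_\star-\bar v_M)+\big(\mathbf B_h^M(y,u)\bar v_M-\mathbf B_h^\star(y,u)\bar v_\star\big).$$

So (5) gives $\phi_h\le\Lambda\gamma_1+\gamma_2$, where $\gamma_1$ and $\gamma_2$ are $\ell_1$ distances between conditional laws given $x$ in the two models:

- $\gamma_1$ compares the window at step $h$, under $\pi^{(h-1)}$.
- $\gamma_2$ compares $(y_h,u_h)$ together with the window at step $h+1$, under $\pi^{(h)}$.

By (4), with all distances taken between $M$ and $M^\star$,

$$\mathbb E_x\phi_h(M,\pi,x)^2\le32\Lambda^2\big(D_{\pi^{(h-1)}}+D_{\pi^{(h)}}\big),\qquad\|e_0\|_1^2\le4D_{\pi^{(0)}}.\tag{7}$$

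When $m=1$, the windows contain no actions, so every policy on the right of (7) may be replaced by $\pi$.

**Decoupling.** Let $q$ and $\rho$ be as in the definition of $d$ (for $m=1$) or of $d^{\rm ex}$. Put $\rho'=\rho$ in the first case and $\rho'=H\rho$ in the second. Draw $(\pi,M)\sim q$ and then $x$ as above, and let $(\pi',x')$ be an independent copy of $(\pi,x)$. By (7) and linearity,

$$\mathbb E\,\phi_h(M,\pi',x')^2\le64\Lambda^2\rho',\qquad\|e_0\|_1\le2\sqrt{\rho'}.$$

Fix $(y,u)$. Let $z=\pi(u\mid x,y)b_\star(x)$, let $z'$ be its independent copy, and let $\Sigma=\mathbb Ezz^\top$. Almost surely $z$ lies in the range of $\Sigma$. For any matrix $C$, taking $\sigma=\mathrm{sign}(Cz)$ gives

$$\|Cz\|_1=\sigma^\top Cz\le\|z\|_{\Sigma^+}\|C^\top\sigma\|_\Sigma\le\|z\|_{\Sigma^+}\big(\mathbb E_{z'}\|Cz'\|_1^2\big)^{1/2}.$$

Since $\mathbb E\|z\|^2_{\Sigma^+}\le S$, Cauchy–Schwarz yields

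$$\mathbb E\|C^M_{h,y,u}z\|_1\le\big(S\,\mathbb E\|C^M_{h,y,u}z'\|_1^2\big)^{1/2}.$$

Summing over $(y,u)$ and applying Cauchy–Schwarz again,

$$\mathbb E\,\phi_h(M,\pi,x)\le\sqrt{SYU\,\mathbb E\,\phi_h(M,\pi',x')^2}\le8\Lambda\sqrt{SYU\rho'}.$$

Finally, (6) gives $\mathbb E_q\Delta_\pi(M,M^\star)\le8H\Lambda^2\sqrt{SYU\rho'}$. Substituting $\Lambda$ and $\rho'$ gives the stated values of $d$ and $d^{\rm ex}$. ∎
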